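\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,algorithm,algorithmic}
\newcommand{\R}{\mathbb{R}}
\newcommand{\X}{\mathcal{X}}
\DeclareMathOperator{\E}{\mathbb{E}}
\DeclareMathOperator{\tr}{tr}
\DeclareMathOperator{\gap}{gap}
\DeclareMathOperator{\diag}{diag}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{remark}{Remark}

\title{Deflated Penalty Kaczmarz Methods for\\ Linear Systems \& Linear Feasibility Problems}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For $m$ linear inequalities with unit rows and Hoffman constant $L$, Morshed's penalty and augmented Kaczmarz methods need order $mL^2$ row operations to halve the error. Accelerated variance reduction needs order $m+mL$. We give a penalty Kaczmarz method that, for any $k$, needs
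\[
\widetilde O\big(m(k+1)+\sqrt m\,L\,\|A-A_k\|_F\big)
\]
row operations in expectation, where $A_k$ is the best rank-$k$ approximation of $A$. Thus the $k$ largest singular values are removed from the accelerated rate at an additive cost, as was previously known for equations. We also show that the earlier methods need order $mL^2$ steps on every feasible system from some starting point, and that both terms of our bound are necessary in a linear-span model.
\end{abstract}

\noindent\textbf{Keywords:} Randomized Kaczmarz, Linear Feasibility, Penalty Method, Hoffman Constant, Deflation, Cutting Planes.

\section{Introduction}\label{sec:intro}

Let $A\in\R^{m\times n}$ have unit rows $a_i^T$, and let $b\in\R^m$. We study the \textit{Linear System} and \textit{Linear Feasibility} problems
\[
\textbf{LS:}\quad Ax=b,\qquad\qquad \textbf{LF:}\quad Ax\le b .
\]
The solution set $\X$ is assumed nonempty. An equation is a pair of inequalities, so we work mainly with LF. We write $L$ for its Hoffman constant (Lemma~\ref{lem:hoffman}), $\sigma_1\ge\sigma_2\ge\cdots$ for the singular values of $A$, and
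\[
\tau_k=\|A-A_k\|_F=\Big(\sum_{j>k}\sigma_j^2\Big)^{1/2},\qquad\text{so that } \tau_0=\sqrt m .
\]
A \emph{row operation} is one inner product or one vector update with a row, possibly projected. It costs $O(n)$ arithmetic operations, and $m$ of them form a \emph{pass}. Arithmetic is exact, and $\widetilde O$ hides powers of $\log(3m(1+L))$.

\paragraph{Kaczmarz Methods for LS \& LF}
The \textit{Randomized Kaczmarz} (RK) method \cite{K,SV,LL} picks $i$ uniformly, computes $r_t=a_i^Tx_t-b_i$, and sets $x_{t+1}=x_t-z_{t+1}a_i$. Morshed \cite{M,M2} introduced a penalty variant (RPK) and an augmented Lagrangian variant (RAK), with nondecreasing penalties $\rho_t>0$. For LF the three step lengths are
\begin{equation}\label{eq:old}
\textbf{RK:}\ z_{t+1}=r_t^+,\qquad
\textbf{RPK:}\ z_{t+1}=\frac{\rho_tr_t^+}{1+\rho_t},\qquad
\textbf{RAK:}\ z_{t+1}=\frac{(\rho_tr_t+z_t)^+}{1+\rho_t}.
\end{equation}
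For fixed $\rho$, the main theorems of \cite{M} give the contraction factors $1-\frac{\rho(\rho+2)}{(1+\rho)^2}\frac1{mL^2}$ for RPK and $1-\frac{\rho}{1+\rho}\frac1{mL^2}$ for RAK. For LS, $1/L^2$ becomes $\lambda_{\min}(A^TA)$. If $L\le1$, RK already halves the error within a pass, so our interest is in large $L$.

For LS, these rates have been improved in two ways. Acceleration \cite{LW} replaces $L^2$ by $L$. Block and subspace-constrained methods \cite{DY,LR} remove large singular values, and Kaczmarz++ \cite{DNRY} does both. For LF, acceleration is available: the restarted Varag method \cite[Theorem~3]{LLZ}, applied to $\|(Ax-b)^+\|^2$, needs $O(m+mL)$ row operations per halving. Removing large singular values is harder. The LS methods mix rows with signed coefficients or hold some rows at equality, and neither preserves a system of inequalities. The block analysis of \cite{BN} needs an extra geometric condition for inequalities.

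The closest work outside the Kaczmarz literature assumes strong convexity. Gladin, Alkousa and Gasnikov \cite{GAG} run a cutting-plane method on $k$ variables and call Varag on the others for every cut; see \cite{FG} for related saddle-point problems. Lacotte, Pilanci and Pavone \cite{LPP} solve sketched low-dimensional subproblems, with guarantees governed by the spectral norm of the remainder.

\paragraph{Our result}
The table lists row operations per halving for LF, up to logarithms. The starred bounds are not stated in the cited papers. They are what one would expect from adapting those techniques to LF, with acceleration.
\begin{center}
\begin{tabular}{ll}
\hline
RK, RPK, RAK \cite{LL,M} & $mL^2$\\
Varag \cite{LLZ} & $m+mL$\\
Nested cutting planes$^*$ \cite{GAG} & $(k+1)(m+\sqrt m\,L\tau_k)$\\
Deflation with full products$^*$ \cite{LPP} & $m(k+1)+mL\sigma_{k+1}$\\
\textbf{This paper} (Theorem~\ref{th:main}, Corollary~\ref{cor}) & $m(k+1)+\sqrt m\,L\tau_k$\\
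\hline
\end{tabular}
\end{center}
Our bound reduces to Varag's at $k=0$ and can be smaller by an unbounded factor already at $k=1$ (Remark~\ref{rem:ex}). Its second term is smaller than in the starred bounds by a factor of $k+1$ and of at least $\max\{1,\sqrt{m/n}\}$, respectively. The new case is LF: for LS we improve on \cite{M} but not on \cite{DNRY}. Interior-point methods, with running times such as $mn+n^{2.5}$ up to logarithms \cite{vdB}, remain preferable when $k+L\tau_k/\sqrt m$ is a sufficiently large power of $n$.

\section{Deflated Penalty Approaches}\label{sec:alg}

We first describe an inner Kaczmarz iteration on projected rows, and then an outer iteration that accelerates it and handles the remaining directions. For $z\in\R^m_+$, put
\[
f(x)=\tfrac12\|(Ax-b)^+\|^2,\qquad \ell_z(x)=z^T(Ax-b)-\tfrac12\|z\|^2 .
\]
The function $\ell_z$ is affine, and $\ell_z\le f$.

\paragraph{Deflation}
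Fix an orthogonal projector $P$ with $\dim\ker P\le p$, where $1\le p\le m$. Fix also any $\bar L\ge\max\{1,L\}$, which will enter the bounds only through its logarithm. With $m/0=\infty$, set
\begin{equation}\label{eq:par}
\tau=\|AP\|_F,\qquad \rho=\min\{m/\tau^2,\ \bar L^2\},\qquad \Lambda=\log(3m\bar L)\ge1 .
\end{equation}
For a target rank $0\le k\le m$, our default $P$ projects onto the orthogonal complement of the range of $A^T\Gamma$, where $\Gamma\in\R^{m\times(2k+5)}$ is standard Gaussian. Computing a basis of that range and all the vectors $Pa_i$ costs $O(m(k+1))$ row operations.

\paragraph{Deflated Penalty Kaczmarz (DPK)}
Given $y$, consider minimizing $\frac12\|w-y\|^2+\rho f(w)$ over $w\in y+\operatorname{range}P$. Up to the factor $\rho$, the dual problem is to maximize
\[
D(z)=\ell_z(y)-\tfrac\rho2\|PA^Tz\|^2\quad\text{over } z\ge0,\qquad\text{with primal point } w=y-\rho PA^Tz .
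\]
We have $\partial_iD=a_i^Tw-b_i-z_i$ and $\partial_i^2D=-q_i$, where $q_i=1+\rho\|Pa_i\|^2$. By \eqref{eq:par}, $M:=\sum_iq_i\le2m$. Algorithm~\ref{alg:dpk} maximizes $D$ in one random coordinate at a time. This is Hildreth's method \cite{Hi}, in the form of stochastic dual coordinate ascent \cite{SZ,ZZ}. When $P=I$ and $z_i=0$, its step is the RPK step.

\begin{algorithm}[ht]
\caption{$(w,z)=\textbf{DPK}(y,\eta)$}\label{alg:dpk}
\begin{algorithmic}
\STATE $w\leftarrow y$, $z\leftarrow0$
\REPEAT
\FOR{$2m$ steps}
\STATE Draw $i$ with probability $q_i/M$ and put $\delta=\max\{-z_i,\ (a_i^Tw-b_i-z_i)/q_i\}$
\STATE $z_i\leftarrow z_i+\delta$, \quad $w\leftarrow w-\rho\,\delta\,Pa_i$
\ENDFOR
\UNTIL{$f(w)+\rho\|PA^Tz\|^2\le(1+\eta)\,\ell_z(y)$}
\end{algorithmic}
\end{algorithm}

\subsection{Accelerated Deflated Kaczmarz (ADK)}

The multipliers returned by DPK define a surrogate constraint $z^TAx\le z^Tb$, valid on $\X$ \cite{YM}. We pass such constraints to a \emph{localization rule}. A rule keeps a point $u\in\R^n$, initially $0$, and updates it on receiving a nonzero vector $c$, called a \emph{cut}. We give two rules. The first is simpler, and the second has the better dependence on $p$.

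\paragraph{Dilation rule}
This is a form of Shor's space dilation \cite{Sh,RN}. Given a budget $N$, put $\gamma=(3N)^{-1/2}$ and start with $H=I$. On receiving $c$, perform in order
\[
\hat c=c/\sqrt{c^TH^{-1}c},\qquad u\leftarrow u-H^{-1}\hat c,\qquad H\leftarrow H+\gamma\,\hat c\hat c^T .
\]
For this rule, set $\omega=1/2304$ and $\nu=2$.

\paragraph{Volumetric rule}
This is Vaidya's method \cite{V} with a regularized potential; related regularizations appear in \cite{LSW,All}. Keep a list of pairs $(c_i,\beta_i)$, initially empty. Where all slacks $s_i(u)=\beta_i-c_i^Tu$ are positive, define
\begin{align*}
H(u)&=I+\sum_i\frac{c_ic_i^T}{s_i(u)^2}, & \pi_i(u)&=\frac{c_i^TH(u)^{-1}c_i}{s_i(u)^2},\\
Q(u)&=I+\sum_i\pi_i(u)\frac{c_ic_i^T}{s_i(u)^2}, & \Psi(u)&=\tfrac12\|u\|^2+\tfrac12\log\det H(u).
\end{align*}
To \emph{recenter}, freeze $Q=Q(u)$ and perform $50$ steps $u\leftarrow u-\frac16Q^{-1}\nabla\Psi(u)$. Put $\zeta=10^{-14}$. On receiving $c$:
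\begin{enumerate}
\item Append $(c,\beta)$ with $\beta=c^Tu+\big(c^TH(u)^{-1}c/(32\zeta)\big)^{1/2}$, and recenter.
\item While some $\pi_i(u)<\zeta$, delete a pair with the smallest $\pi_i(u)$, and recenter.
\end{enumerate}
For this rule, set $\omega=\zeta/2$ and $\nu=1$.

\begin{algorithm}[ht]
\caption{$\textbf{Trial}(\bar x,N)$}\label{alg:trial}
\begin{algorithmic}
\STATE $\varepsilon=f(\bar x)$, \ $\theta=8/N$, \ $\alpha=(\omega N\rho\varepsilon/216)^{1/2}$, \ $x\leftarrow\bar x$; initialize the localization rule
\FOR{$N$ rounds}
\STATE $v=\bar x+\alpha u$, \quad $y=(1-\theta)x+\theta v$, \quad $(w,z)=\textbf{DPK}(y,\theta/2)$
\STATE If $f(w)<f(x)$, set $x\leftarrow w$
\STATE If $f(x)\le\varepsilon/2$, return $x$
\STATE If $\ell_z(v)>\varepsilon/12$, update $u$ with the cut $c=\alpha A^Tz\big/\big(z^T(Av-b)\big)$
\ENDFOR
\STATE Report failure
\end{algorithmic}
\end{algorithm}

A \emph{stage} of ADK runs $\textbf{Trial}(x_j,N)$ for $N=8,16,32,\dots$ until a trial returns a point, which becomes $x_{j+1}$. The method stops if $f(x_j)=0$.

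\begin{remark}
Accelerating inexact proximal steps is the idea of Catalyst \cite{LMH}. The choice between descent and a cut follows accelerated level methods \cite{Lan}, and bounding a sum of squared gradients by the total descent goes back to Nemirovski and Yudin \cite{NY}. The difference from \cite{GAG} is that our localization rule acts on all of $\R^n$, so the same point $v$ searches $\ker P$ and supplies the momentum. The number of cuts is controlled by a log-determinant, as for the second-order perceptron \cite{CCG}. This log-determinant splits over $\ker P$ and $\operatorname{range}P$, which is why the two costs add.
\end{remark}

\section{Convergence Theory}\label{sec:conv}

We analyze DPK, the two rules, and ADK in turn, and finish with lower bounds. We write $d(x,\X)$ for Euclidean distance and $\|h\|_B^2=h^TBh$.

\begin{lemma}[Hoffman \cite{Ho}]\label{lem:hoffman}
If $\X=\{x:Ax\le b\}$ is nonempty, there is a finite $L$ such that $d(x,\X)\le L\|(Ax-b)^+\|$ for all $x$.
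\end{lemma}

Throughout, $L$ is the smallest such constant. The next proof is the duality-gap argument of \cite{SZ,ZZ}, adapted to our stopping test.

\begin{theorem}\label{th:dpk}
For every $y$ and $0<\eta\le1$, $\textbf{DPK}(y,\eta)$ stops almost surely and uses $O(m\log(4m/\eta))$ row operations in expectation.
\end{theorem}

\begin{proof}
Put $g=PA^Tz$, $r=Aw-b=r^+-r^-$, $D^*=\max_{z\ge0}D(z)$, and
\[
G=f(w)-\ell_z(w)=\sum_iG_i,\qquad G_i=\tfrac12(r_i^+-z_i)^2+z_ir_i^-\ge0 .
\]
Since $\ell_z(w)=\ell_z(y)-\rho\|g\|^2$, the stopping test reads $G\le\eta\,\ell_z(y)$. For $z'\ge0$ and $g'=PA^Tz'$,
\[
D(z')=\ell_{z'}(w)+\rho g^Tg'-\tfrac\rho2\|g'\|^2\le f(w)+\tfrac\rho2\|g\|^2=D(z)+G .
\]
Hence $D^*-D(z)\le G$.

Changing $z_i$ by $\delta'=(r_i^+-z_i)/q_i$ keeps it nonnegative, because $q_i\ge1$. This change increases $D$ by $\delta'(r_i-z_i)-q_i\delta'^2/2=G_i/q_i$. The actual step gains at least as much, so its conditional expected gain is at least $G/M$. As $D(0)=0$, after $t$ steps we have $\E[D^*-D(z)]\le e^{-t/M}D^*$. The next step cannot gain more than $D^*-D(z)$, so $\E G\le Me^{-t/M}D^*$. At the $j$-th test, therefore,
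\[
\E G\le2me^{-j}D^*.
\]
If $G\le\eta D^*/2$, then $\ell_z(y)\ge D(z)\ge D^*/2$ and the test is passed. When $D^*=0$ this happens almost surely. Otherwise, by Markov's inequality, the $j$-th test fails with probability at most $4me^{-j}/\eta$. The expected number of tests is thus at most $\log(4m/\eta)+3$, and each repetition costs $O(m)$ row operations.
\end{proof}

In the next two lemmas, a rule receives cuts $c_1,\dots,c_T$ at its points $u_1=0,u_2,\dots,u_T$. We assume that some $u^*$ satisfies
\begin{equation}\label{eq:margin}
c_t^T(u_t-u^*)\ge1\quad(1\le t\le T),\qquad\text{and we put}\quad W=\sum_{t=1}^Tc_tc_t^T .
\end{equation}

\begin{lemma}\label{lem:dil}
For the dilation rule, if $N/2\le T\le N$ and $\|u^*\|^2\le N$, then
\[
\gamma N/8\le\log\det(I+144\gamma W).
\]
\end{lemma}

\begin{proof}
Put $\Phi_t=\|u_t-u^*\|_{H_t}^2$ and $\xi_t=\hat c_t^T(u_t-u^*)$. Since $\hat c_t^TH_t^{-1}\hat c_t=1$, we have $0<\xi_t\le\sqrt{\Phi_t}$. If $\Phi_t\le3N$, then $\gamma\xi_t\le1$, and
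\[
\Phi_{t+1}=\Phi_t-2\xi_t+1+\gamma(\xi_t-1)^2\le\Phi_t-\xi_t+2 .
\]
As $\Phi_1\le N$, induction gives $\Phi_t\le3N$ throughout, and $\sum_t\xi_t\le3N$. So the set $J=\{t:\xi_t\le12\}$ has at least $N/4$ elements.

By \eqref{eq:margin}, $\hat c_t$ is $c_t$ times a positive scalar that is at most $\xi_t$. Hence $\sum_{t\in J}\hat c_t\hat c_t^T\preceq144W$. Now add the matrices $\gamma\hat c_t\hat c_t^T$, $t\in J$, to $I$ in order. The partial sum before index $t$ is at most $H_t$, so this addition multiplies the determinant by at least $1+\gamma$. Therefore $\log\det(I+144\gamma W)\ge\frac N4\log(1+\gamma)\ge\gamma N/8$.
\end{proof}

\begin{lemma}\label{lem:vol}
The volumetric rule is well defined, and
\[
4\zeta T\le\|u^*\|^2+\log\det(I+W).
\]
\end{lemma}

\begin{proof}
We follow Vaidya's scheme, checking that no constant depends on the dimension.

\emph{Step 1: convexity.} Let $B$ have rows $c_i^T/s_i$, and put $\Pi=BH^{-1}B^T$. Differentiation gives
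\[
\nabla\Psi=u+B^T\pi,\qquad \nabla^2\Psi=I+B^T\big(3\diag(\pi)-2\,\Pi\circ\Pi\big)B,
\]
where $\circ$ is the entrywise product. Since $0\preceq\Pi\preceq I$, we have $\sum_j\Pi_{ij}^2\le\Pi_{ii}=\pi_i$. The Schur product theorem and diagonal dominance then give $0\preceq\Pi\circ\Pi\preceq\diag(\pi)$. Thus $Q\preceq\nabla^2\Psi\preceq3Q$. Also, $\Psi$ tends to infinity at infinity and at the boundary of its domain, so it has a minimizer. Write $\gap(u)=\Psi(u)-\min\Psi$.

\emph{Step 2: local estimates.} Suppose that
\begin{equation}\label{eq:local}
0<\mu\le\zeta,\qquad \pi_i(u)\ge\mu\ \text{ for all } i,\qquad \gap(u)\le34\mu .
\end{equation}
Write $H=H(u)$ and $Q=Q(u)\succeq\mu H$, and let $\mathcal E=\{u+h:\|h\|_Q\le\mu^{1/4}/100\}$. The number $(c_i^Th/s_i(u))^2$ is at most $\pi_i\|h\|_H^2$ and at most $\|h\|_Q^2/\pi_i$. It is therefore at most $\|h\|_H\|h\|_Q\le\mu^{-1/2}\|h\|_Q^2$. So each slack changes by at most $1\%$ on $\mathcal E$. It follows that $H(\cdot)$, $\pi_i(\cdot)$ and $Q(\cdot)$ stay within a factor $1.1$ of their values at $u$, and that $\frac12Q\preceq\nabla^2\Psi\preceq6Q$ on $\mathcal E$.

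For $u+h\in\partial\mathcal E$, strong convexity gives
\[
\Psi(u)+\Psi(u+h)-2\Psi(u+h/2)\ge\tfrac18\|h\|_Q^2=\sqrt\mu/80000\ge125\mu .
\]
Since $\Psi(u+h/2)\ge\Psi(u)-34\mu$, convexity yields
\begin{equation}\label{eq:outside}
\Psi\ge\Psi(u)+50\mu\quad\text{on $\partial\mathcal E$ and outside $\mathcal E$.}
\end{equation}
Consider recentering from $u$. While a step stays in $\mathcal E$, the bound $\nabla^2\Psi\preceq6Q$ keeps $\Psi$ at or below its value at the start of that step. By \eqref{eq:outside}, no step reaches $\partial\mathcal E$, and the minimizer also lies in $\mathcal E$. Each step lowers $\Psi$ by at least $\frac1{12}\|\nabla\Psi\|_{Q^{-1}}^2$, and strong convexity gives $\gap\le\|\nabla\Psi\|_{Q^{-1}}^2$. So recentering ends at a point where
\begin{equation}\label{eq:recenter}
\gap\le34(11/12)^{50}\mu\le\mu/2,\qquad \pi_i\ge\mu/2\ \text{ for all } i .
\end{equation}

Call $u$ \emph{centered} if $\gap(u)\le\mu(u):=\min\{\zeta,\min_i\pi_i(u)\}$. The initial point is centered. In Steps 3 and 4, assume that $u$ is centered, and take $\mu=\mu(u)$ and $\mathcal E$ before the list changes.

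\emph{Step 3: appending.} Here $\mu=\zeta$. With $s$ the new slack, the new potential is $\Psi_{\rm new}=\Psi+\frac12\log(1+\phi)$, where $\phi(\cdot)=c^TH(\cdot)^{-1}c/s(\cdot)^2$ and $\phi(u)=32\zeta$. For $u+h\in\mathcal E$,
\[
(c^Th/s(u))^2\le32\zeta\|h\|_H^2\le32\|h\|_Q^2\le10^{-4}.
\]
Hence $\phi\ge16\zeta$ on $\mathcal E$. Together with \eqref{eq:outside}, this gives $\min\Psi_{\rm new}\ge\min\Psi+4\zeta$. The new gap at $u$ is at most $\zeta+16\zeta=17\mu$. The matrix $H(u)$ grows by a factor of at most $1+32\zeta$, so all the $\pi_i(u)$, including the new one, are at least $\mu/2$.

\emph{Step 4: deleting.} Let $j$ be the deleted index, so that $\mu=\pi_j(u)$. On $\mathcal E$,
\[
\Psi_{\rm new}=\Psi+\tfrac12\log(1-\pi_j)\ge\Psi-2\mu .
\]
By \eqref{eq:outside}, $\Psi_{\rm new}>\Psi(u)\ge\Psi_{\rm new}(u)$ on $\partial\mathcal E$. The convex function $\Psi_{\rm new}$ thus attains its minimum in $\mathcal E$, and $\min\Psi_{\rm new}\ge\min\Psi-2\mu$. The new gap at $u$ is at most $3\mu$, and no remaining $\pi_i(u)$ decreases.

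\emph{Step 5: counting.} After either change, \eqref{eq:local} holds with $\mu/2$ in place of $\mu$. By \eqref{eq:recenter}, recentering again produces a centered point, so Steps 3 and 4 apply to every change. There are $T$ appends and at most $T$ deletions, so in the end $\min\Psi\ge4\zeta T-2\zeta T=2\zeta T$. By \eqref{eq:margin}, every slack at $u^*$ is at least $1$. Hence $2\Psi(u^*)\le\|u^*\|^2+\log\det(I+W)$, which proves the lemma.
\end{proof}

We can now prove the main theorem.

\begin{theorem}\label{th:main}
There is an absolute constant $C$ with the following property. Run ADK on a feasible LF problem with the parameters \eqref{eq:par}, using the volumetric rule ($\nu=1$) or the dilation rule ($\nu=2$). Then every trial with
\[
N\ge N_*:=C\Big((p\Lambda)^\nu+\frac{L\tau}{\sqrt m}\Big)
\]
succeeds almost surely. The iterates satisfy
\[
f(x_j)\le2^{-j}f(x_0),\qquad d(x_j,\X)^2\le2^{-j}\,mL^2\,d(x_0,\X)^2,
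\]
and each stage uses, in expectation,
\[
O(m\Lambda N_*)=O\Big(\Lambda\big(m(p\Lambda)^\nu+\sqrt m\,L\,\|AP\|_F\big)\Big)
\]
row operations. Localization adds $O(mnN_*)$ arithmetic operations per stage for the dilation rule, and $O(mnN_*+N_*^4)$ for the volumetric rule.
\end{theorem}

\begin{proof}
All calls to DPK stop almost surely. Suppose that a trial with $N\ge N_*$ fails. Then $f(x)>\varepsilon/2$ throughout, so the decreases $\Delta\ge0$ of $f(x)$ in its rounds sum to less than $\varepsilon/2$.

Fix a round, let $x$ be the point at its start, and put $\lambda=\ell_z(v)$. The function $\ell_z$ is affine, $\ell_z\le f$, and $\theta\le1$. The stopping test of DPK therefore gives
\begin{equation}\label{eq:key}
f(w)+\rho\|PA^Tz\|^2\le\big(1+\tfrac\theta2\big)\big((1-\theta)f(x)+\theta\lambda\big)\le\big(1-\tfrac\theta2\big)f(x)+\tfrac32\theta\lambda^+ .
\end{equation}

\emph{Rounds without a cut.} Here $\lambda\le\varepsilon/12$, so \eqref{eq:key} gives $\Delta\ge\theta\varepsilon/4-\theta\varepsilon/8=\varepsilon/N$. There are fewer than $N/2$ such rounds, and the number $T$ of cuts satisfies $N/2<T\le N$.

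\emph{Rounds with a cut.} Let $x^*$ be the projection of $\bar x$ onto $\X$, and put $u^*=(x^*-\bar x)/\alpha$. The denominator of the cut is $\kappa=z^T(Av-b)=\lambda+\frac12\|z\|^2$. It satisfies $\kappa\ge\lambda>\varepsilon/12$ and $\kappa^2\ge2\lambda\|z\|^2$. Since $z\ge0$ and $Ax^*\le b$,
\[
c^T(u-u^*)=z^TA(v-x^*)/\kappa\ge1,
\]
which is \eqref{eq:margin}. From $\|A\|^2\le m$ and \eqref{eq:key},
\[
\|c\|^2\le\frac{6m\alpha^2}{\varepsilon},\qquad
\|Pc\|^2\le\frac{\alpha^2}{\rho}\cdot\frac{\Delta+\frac32\theta\lambda}{\lambda^2}
\le\frac{\alpha^2}{\rho}\Big(\frac{144\Delta}{\varepsilon^2}+\frac{18\theta}{\varepsilon}\Big).
\]
Sum over the cuts, using $\sum\Delta<\varepsilon/2$ and $\theta N=8$. This gives the first two of the bounds
\begin{equation}\label{eq:three}
\tr W\le\frac{\omega}{36}N^2m\bar L^2,\qquad
\tr(PWP)\le\frac{216\alpha^2}{\rho\varepsilon}=\omega N,\qquad
\|u^*\|^2\le\frac{432L^2}{\omega N\rho}\le\omega N .
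\end{equation}
The third follows from $\|x^*-\bar x\|^2\le2L^2\varepsilon$ and $L/\sqrt\rho\le1+L\tau/\sqrt m\le N/C$, provided $C\ge21/\omega$.

\emph{Splitting the determinant.} For $Z\succeq0$, Fischer's inequality bounds $\det(I+Z)$ by the product of the determinants of its diagonal blocks on $\ker P$ and $\operatorname{range}P$. Hence
\[
\log\det(I+Z)\le p\log(1+\tr Z)+\tr(PZP).
\]
Put $K=p\log(1+N^2m\bar L^2)$. We apply this inequality with $Z=W$ in Lemma~\ref{lem:vol}, and with $Z=144\gamma W$ in Lemma~\ref{lem:dil}. By \eqref{eq:three} and the choice of $\omega$,
\begin{align*}
\text{volumetric rule:}&\quad 2\zeta N\le K+2\omega N, &&\text{so } N\le K/\zeta;\\
\text{dilation rule:}&\quad \gamma N/8\le K+144\gamma\omega N, &&\text{so } N\le768K^2 .
\end{align*}
In both cases $N\le K^\nu/\zeta$. Write $N=R(p\Lambda)^\nu$, so that $R\ge C$. Since $p\le m$, we have $\log N\le\log R+4\Lambda$, and so $K\le2p(\Lambda+\log N)\le2p\Lambda(5+\log R)$. Therefore $R\le4(5+\log R)^2/\zeta$. This is false for all $R\ge C$ once $C$ is a large enough absolute constant. So the trial succeeds.

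\emph{Rate and cost.} Each stage at least halves $f$. The distance bound follows from Lemma~\ref{lem:hoffman} and $2f(x_0)\le m\,d(x_0,\X)^2$.

All budgets in a stage are below $2N_*$, so the stage has fewer than $4N_*$ rounds. Since $\tau\le\sqrt m$, we have $\log N_*=O(\Lambda)$. By Theorem~\ref{th:dpk}, each round has conditional expected cost $O(m\Lambda)$ row operations.

Both rules keep $u$ in the span of the cuts received, and their matrices are the identity on its orthogonal complement. This span has dimension at most $\min\{N,m,n\}$, so maintaining an orthonormal basis costs $O(mn)$ per round. In that basis, a dilation step costs $O(mn)$ by the Sherman--Morrison formula. The volumetric rule recenters at most $2N$ times per trial, at cost $O(N^3)$ each.
\end{proof}

\begin{corollary}\label{cor}
Let $0\le k\le m$, and use the default projector and the volumetric rule. The expected number of row operations per stage, including the deflation, is
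\begin{align*}
\textbf{LF:}&\quad O\big(m(k+1)\Lambda^2+\sqrt m\,L\,\tau_k\,\Lambda\big),\\
\textbf{LS:}&\quad O\big(m(k+1)\Lambda^2+\sqrt m\,(\tau_k/\sigma_{\min}^+)\,\Lambda\big).
\end{align*}
Here $\sigma^+_{\min}$ is the least nonzero singular value of $A$, and LS is written as $Ax\le b$, $-Ax\le-b$.
\end{corollary}

\begin{proof}
We use \cite[Theorem~10.5]{HMT}: if $\Gamma$ has $k'+k''\le\min\{m,n\}$ columns, with $k',k''\ge2$, then $\E\|AP\|_F\le(1+k'/(k''-1))^{1/2}\tau_{k'}$. Taking $k'=k+2$ and $k''=k+3$ gives $\E\tau\le\sqrt2\,\tau_k$. If instead $2k+5>\min\{m,n\}$, then $\tau=0$ almost surely. Apply Theorem~\ref{th:main} with $p=\min\{2k+5,m\}$, and average over $\Gamma$. For LS, the doubled system has Hoffman constant $1/\sigma_{\min}^+$ and tail norm $\sqrt2\,\tau_k$.
\end{proof}

The last theorem shows that a sharper analysis of \eqref{eq:old} could not have given this improvement. It also shows that our two terms are needed in a standard restricted model. A \emph{span method} is a possibly randomized algorithm that accesses the system through queries $(i,x)\mapsto a_i^Tx-b_i$. A row is \emph{revealed} to it once that row returns a nonzero value. Its query points and output must lie in the span of the revealed rows.

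\begin{theorem}\label{th:lower}
\begin{enumerate}
\item[(a)] For every feasible LF problem and each method in \eqref{eq:old}, with $z_0=0$, there is $x_0\notin\X$ such that for all $t$,
\[
\E\,d(x_t,\X)\ge\Big(1-2\sqrt{t/(mL^2)}\Big)\,d(x_0,\X).
\]
\item[(b)] Let $0\le k\le m/2$ and $3\le q\le m/2$. There is an LF problem with $m$ randomly ordered unit rows and $L\tau_k\le q\sqrt m$ that has the following property. Every span method whose output almost surely satisfies $d(x,\X)^2\le\frac12d(0,\X)^2$ makes $\Omega(m(k+q))$ queries in expectation.
\end{enumerate}
\end{theorem}

\begin{proof}
(a) By minimality of $L$, some $x\notin\X$ has $\|(Ax-b)^+\|\le2d(x,\X)/L$. Let $x^*$ be its projection, $g=(x-x^*)/\|x-x^*\|$, and $J$ the set of rows active at $x^*$. Put $\chi_i=(a_i^Tg)^+$ for $i\in J$ and $\chi_i=0$ otherwise. Then $\sum_i\chi_i^2\le4/L^2$. Take $x_0=x^*+\eta g$ with $\eta>0$, so that $d(x_0,\X)=\eta$.

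All three methods satisfy $\|x_{t+1}-x^*\|^2\le\|x_t-x^*\|^2-2z_{t+1}r_t+z_{t+1}^2$. For RK and RPK, $z_{t+1}r_t\ge z_{t+1}^2$. For RAK,
\[
2z_{t+1}r_t=2z_{t+1}^2+\frac{2z_{t+1}(z_{t+1}-z_t)}{\rho_t}\ge2z_{t+1}^2+\frac{z_{t+1}^2}{\rho_{t+1}}-\frac{z_t^2}{\rho_t}.
\]
Summing gives $\|x_t-x^*\|^2+\sum_{j\le t}z_j^2\le\eta^2$ in every case. So for small enough $\eta$, a row outside $J$ always produces a zero step. Since $g^T(x'-x^*)\le0$ for all $x'\in\X$, the Cauchy--Schwarz inequality gives
\[
d(x_t,\X)\ge g^T(x_t-x^*)\ge\eta-\sum_{j<t}z_{j+1}\chi_{i_j}\ge\eta-\eta\Big(\sum_{j<t}\chi_{i_j}^2\Big)^{1/2}.
\]
Now use $\E\chi_{i_j}^2\le4/(mL^2)$ and Jensen's inequality.

(b) We hide a chain among the rows, as in \cite{CJJS}. Let $n=\max\{k,\lfloor q/\sqrt2\rfloor\}$, so that $2\le n\le m/2$. Writing $x^{(j)}$ for coordinates, take the $n$ constraints
\[
x^{(1)}\ge1,\qquad (x^{(j)}-x^{(j-1)})/\sqrt2\ge0\quad(2\le j\le n).
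\]
Repeat the last one to obtain $m$ rows, and shuffle the rows uniformly. Adding to each $x^{(j)}$ the sum of the first $j$ unnormalized violations makes $x$ feasible, so $L\le\sqrt2\,n$. If $n=k$, then $\tau_k=0$. Otherwise $L\tau_k\le\sqrt2\,n\sqrt m\le q\sqrt m$.

Suppose that exactly the first $j<n/2$ constraints have been revealed. Then all allowed points vanish beyond coordinate $j$. They satisfy $d(x,\X)^2\ge n-j>\frac12d(0,\X)^2$, and constraint $j+1$ is the only unrevealed one that can return a nonzero value. When this phase begins, the history does not depend on the order of the unrevealed rows. So the position of constraint $j+1$ is uniform among $m-j\ge m/2$ positions, and finding it takes at least $m/4$ queries in expectation. Summing over $j$ gives at least $mn/8$ queries.
\end{proof}

With $x_0=0$ and $P=0$ or $P=I$, ADK is a span method. With the volumetric rule, one of these two choices matches (b) up to logarithms. The Gaussian deflation step lies outside the span model, and we claim no lower bound for unrestricted algorithms.

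\begin{remark}\label{rem:ex}
Let $m$ be even, $0<s<1$, $b=0$, and $a_i=\big((-1)^i\sqrt{1-s^2},\ s\,e_i\big)\in\R^{m+1}$, where $e_i$ is the $i$-th unit vector of $\R^m$. Each violation can be repaired in its own coordinate, so $L\le1/s$. The last $m$ coordinates of any feasible point have nonpositive sum, so the point $(0,1,\dots,1)$ shows that $L=1/s$. Also $\tau_1\le s\sqrt m$. Here RK, RPK and RAK need $\Omega(m/s^2)$ steps from some start, and Varag's bound is $O(m/s)$. With $\bar L=1/s$, ADK needs $O(m\log^2(m/s))$ row operations per stage.
\end{remark}

\begin{remark}
The rule may change between trials. Use the volumetric rule when $N<2C(p\Lambda)^2$, and the dilation rule otherwise. By Theorem~\ref{th:main}, every trial with $N\ge2C(p\Lambda+L\tau/\sqrt m)$ then succeeds. So Corollary~\ref{cor} still holds, and the overhead $N_*^4$ is replaced by $O((p\Lambda)^8)$, which depends on $m$ and $L$ only logarithmically.
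\end{remark}

\section{Conclusion}

Penalty Kaczmarz steps on deflated rows, guided by cuts built from their multipliers, halve the squared violation of a feasible system of inequalities in $\widetilde O(m(k+1)+\sqrt m\,L\,\|A-A_k\|_F)$ expected row operations. No interior point or strong convexity is required. The result is theoretical: the constants of the volumetric rule are very large, the method stores more vectors than RPK or RAK, and we have not studied rounding errors. We leave open whether sketching the rows can reduce the term $mk$ for inequalities, as it does for equations.

\begin{thebibliography}{99}\small
\bibitem{K} S. Kaczmarz. Angen\"aherte Aufl\"osung von Systemen linearer Gleichungen. \emph{Bull. Int. Acad. Polon. Sci. Lett. A} 35, 1937.
\bibitem{SV} T. Strohmer, R. Vershynin. A randomized Kaczmarz algorithm with exponential convergence. \emph{J. Fourier Anal. Appl.} 15, 2009.
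\bibitem{LL} D. Leventhal, A. S. Lewis. Randomized methods for linear constraints: convergence rates and conditioning. \emph{Math. Oper. Res.} 35, 2010.
\bibitem{M} M. S. Morshed. Penalty \& augmented Kaczmarz methods for linear systems \& linear feasibility problems. arXiv:2205.08085, 2022.
\bibitem{M2} M. S. Morshed. ALS: augmented Lagrangian sketching methods for linear systems. arXiv:2208.06152, 2022.
\bibitem{LW} J. Liu, S. J. Wright. An accelerated randomized Kaczmarz algorithm. \emph{Math. Comp.} 85, 2016.
\bibitem{DY} M. Derezi\'nski, J. Yang. Solving dense linear systems faster than via preconditioning. \emph{STOC}, 2024.
\bibitem{LR} J. Lok, E. Rebrova. A subspace constrained randomized Kaczmarz method for structure or external knowledge exploitation. \emph{Linear Algebra Appl.} 698, 2024.
\bibitem{DNRY} M. Derezi\'nski, D. Needell, E. Rebrova, J. Yang. Randomized Kaczmarz methods with beyond-Krylov convergence. arXiv:2501.11673, 2025.
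\bibitem{LLZ} G. Lan, Z. Li, Y. Zhou. A unified variance-reduced accelerated gradient method for convex optimization. \emph{NeurIPS}, 2019. arXiv:1905.12412.
\bibitem{BN} J. Briskman, D. Needell. Block Kaczmarz method with inequalities. \emph{J. Math. Imaging Vision} 52, 2015.
\bibitem{GAG} E. Gladin, M. Alkousa, A. Gasnikov. On solving convex min-min problems with smoothness and strong convexity in one group of variables and low dimension in the other (in Russian). arXiv:2102.00584, 2021.
\bibitem{FG} I. Fomin, A. Gasnikov. Saddle-point problems with a low-dimensional block do not need accurate inner solves. arXiv:2609.32441, 2026.
\bibitem{LPP} J. Lacotte, M. Pilanci, M. Pavone. High-dimensional optimization in adaptive random subspaces. \emph{NeurIPS}, 2019.
\bibitem{vdB} J. van den Brand, Y. T. Lee, Y. P. Liu, T. Saranurak, A. Sidford, Z. Song, D. Wang. Minimum cost flows, MDPs, and $\ell_1$-regression in nearly linear time for dense instances. \emph{STOC}, 2021.
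\bibitem{Hi} C. Hildreth. A quadratic programming procedure. \emph{Naval Res. Logist. Quart.} 4, 1957.
\bibitem{SZ} S. Shalev-Shwartz, T. Zhang. Stochastic dual coordinate ascent methods for regularized loss minimization. \emph{J. Mach. Learn. Res.} 14, 2013.
\bibitem{ZZ} P. Zhao, T. Zhang. Stochastic optimization with importance sampling for regularized loss minimization. \emph{ICML}, 2015.
\bibitem{YM} K. Yang, K. G. Murty. New iterative methods for linear inequalities. \emph{J. Optim. Theory Appl.} 72, 1992.
\bibitem{Sh} N. Z. Shor. \emph{Minimization Methods for Non-Differentiable Functions}. Springer, 1985.
\bibitem{RN} A. Rodomanov, Y. Nesterov. Subgradient ellipsoid method for nonsmooth convex problems. \emph{Math. Program.} 199, 2023.
\bibitem{V} P. M. Vaidya. A new algorithm for minimizing convex functions over convex sets. \emph{Math. Program.} 73, 1996.
\bibitem{LSW} Y. T. Lee, A. Sidford, S. C. Wong. A faster cutting plane method and its implications for combinatorial and convex optimization. \emph{FOCS}, 2015.
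\bibitem{All} Optimal oracle complexity across all dimensions with quadratic work per iteration. Preprint, arXiv:2612.37288, 2026.
\bibitem{LMH} H. Lin, J. Mairal, Z. Harchaoui. A universal catalyst for first-order optimization. \emph{NeurIPS}, 2015.
\bibitem{Lan} G. Lan. Bundle-level type methods uniformly optimal for smooth and nonsmooth convex optimization. \emph{Math. Program.} 149, 2015.
\bibitem{NY} A. S. Nemirovski, D. B. Yudin. \emph{Problem Complexity and Method Efficiency in Optimization}. Wiley, 1983.
\bibitem{CCG} N. Cesa-Bianchi, A. Conconi, C. Gentile. A second-order perceptron algorithm. \emph{SIAM J. Comput.} 34, 2005.
\bibitem{Ho} A. J. Hoffman. On approximate solutions of systems of linear inequalities. \emph{J. Res. Nat. Bur. Standards} 49, 1952.
\bibitem{HMT} N. Halko, P.-G. Martinsson, J. A. Tropp. Finding structure with randomness: probabilistic algorithms for constructing approximate matrix decompositions. \emph{SIAM Rev.} 53, 2011.
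\bibitem{CJJS} Y. Carmon, A. Jambulapati, Y. Jin, A. Sidford. Thinking inside the ball: near-optimal minimization of the maximal loss. \emph{COLT}, 2021.
\end{thebibliography}

\end{document}
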